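# Sharp Coefficient Dependence of Mortar-based Auxiliary Space Preconditioners under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalchev and Vassilevski suggested that mesh refinement can remedy the coefficient dependence of their mortar-based preconditioners. This paper determines how far that holds for the spectrum. The coefficient is constant on the cells of a fixed polyhedral partition in two or three dimensions, the agglomerates have bounded size and respect the cells, the polynomial order is fixed, and the face constraints satisfy an independence condition. With coefficient-weighted averaging and a convergent smoother of fixed range, the condition number on all sufficiently fine meshes has the exact order $1/\alpha$. Here $\alpha\le1$ is the smallest Kellogg singular exponent at interior cross points (2D) or edges (3D). For a checkerboard, this order is the square root of the contrast. No transfer operator and smoother acting over $R$ mesh widths can lower the largest eigenvalue by more than a factor of order $\log(1+R)$, and in the plane polynomial smoothing attains this factor. In three dimensions, the order of all but boundedly many eigenvalues is also determined.

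**Key words.** auxiliary space, mortar method, BDDC, discontinuous coefficients, quasi-monotonicity, singular exponent, lower bounds

**Mathematics subject classification.** 65N30, 65N55, 65F08

## 1. Introduction

Mortar methods replace continuity across an interface by a few constraints on the jump. Kalchev and Vassilevski [5] use this to precondition a conforming discretization of $-\operatorname{div}(\kappa\nabla u)=f$. The mesh is cut into small agglomerates, coupled only through constraints on their common faces. The solution of this nonconforming problem is then averaged back into the conforming space and smoothed.

The auxiliary problem is a convergent discretization in its own right. A formal discussion at the end of [5, Section 5] infers from this that the preconditioner gets better as $h\to0$, and suggests that fine meshes remedy its dependence on $\kappa$. The question here is how much of that dependence disappears from the spectrum.

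The answer comes from comparing two costs. Suppose that two planar regions with $\kappa=\tau\gg1$ touch at a point, in a background with $\kappa=1$. Face constraints allow a unit jump between them at that point. Spreading the jump over $J$ dyadic scales takes energy $\tau/J+J$, which is of order $\sqrt\tau$ once the mesh provides $\sqrt\tau$ scales. A local transfer operator must repair the jump within a few mesh widths, which takes energy $\tau$. The ratio is $\sqrt\tau$.

The main contribution is to show that this is the only obstruction that survives refinement, for every coefficient on a fixed polyhedral partition. The agglomerates are assumed to have bounded size and to respect the partition. Let $\tau\ge1$ measure the failure of quasi-monotonicity around cross points in 2D or edges in 3D, and let $\rho$ do the same for vertices in 3D. Let $\lambda_1\ge\lambda_2\ge\dots\ge1$ be the eigenvalues of the preconditioned operator. With coefficient-weighted averaging and a convergent smoother (Theorem 4.3),

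$$\lambda_1\lesssim\sqrt\tau+\frac{\tau}{\log(1/h)}+\rho h .$$

Now assume also that the constraints on different faces can be met independently, as specified in condition (B) below with a bounded constant. Then none of the three terms can be dropped. Moreover, for every transfer operator and smoother acting over $R$ mesh widths (Theorem 5.1),

$$\liminf_{h\to0}\lambda_1\gtrsim\frac{\sqrt\tau}{\log(1+R)} .$$

This lower bound includes the arithmetic averaging and the smoother of [5]. Since $\sqrt\tau$ is comparable to $1/\alpha$, the regularity of the differential equation determines the condition number on fine meshes. In 3D, with weighted averaging and bounded $R$, all but boundedly many eigenvalues satisfy (Corollary 5.2)

$$\lambda_m\asymp\min\Big\{\frac1\alpha,\ \log\Big(2+\frac1{mh}\Big)\Big\}.$$

Thus the order of these eigenvalues increases under refinement until it reaches $1/\alpha$.

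Without smoothing, the method is a lumped BDDC preconditioner [10] with face constraints; see [2] for a combination with smoothing. Quasi-monotonicity goes back to [4]. The closest estimates are those of Klawonn, Widlund, and Dryja [8, 9]. They depend on a tolerance for paths of neighboring subdomains, which plays the role of $\tau$, and they do not improve with refinement. The underlying nodal inequality degenerates linearly in the contrast; see, e.g., [3].

Several ingredients have precedents. Logarithmic losses without quasi-monotonicity are known for weighted $L^2$ projections and multilevel methods [1, 12, 15], and finitely many outlying eigenvalues are separated in [16]. Chains of regions are standard in weighted Poincaré inequalities [13]. The square-root conductance of a corner contact is due to Keller [6], and the singular exponents are classical [7, 14]. Li [11] recently used checkerboards to rule out robust local error estimators. The two-sided spectral bounds above appear to be new.

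Section 2 fixes the setting, and Section 3 describes the preconditioners. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 treats polynomial smoothing in the plane, and Section 7 concludes.

## 2. Basics

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. It is partitioned face-to-face into finitely many closed convex polytopes $\Omega_i$, called *cells*, and $\kappa=\kappa_i>0$ on $\Omega_i$. The bilinear form is $a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v$ on $H_0^1(\Omega)$.

A *stratum* is the relative interior of a vertex, edge, or facet of a cell, provided it lies in $\Omega$. A stratum of codimension two is a *junction*, and one of codimension three is a *corner*. The cells *at* a stratum $\sigma$ are those containing it. Any two of them are joined by a *chain* of cells at $\sigma$ in which consecutive cells share a facet. Define

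$$\kappa_{ij}=\min(\kappa_i,\kappa_j),\qquad b_{ij}=\max_{\text{chains from }\Omega_i\text{ to }\Omega_j}\ \min_{\Omega_k\text{ in the chain}}\kappa_k,\qquad \tau_\sigma=\max_{i,j}\frac{\kappa_{ij}}{b_{ij}}\ge1 .$$

Let $\tau$ and $\rho$ be the maxima of $\tau_\sigma$ over junctions and over corners, respectively. An empty maximum is $1$.

The cells at a junction are wedges, ordered cyclically by an angle $\theta$. The *singular exponent* $\alpha_\sigma>0$ is given by

$$\alpha_\sigma^2=\min_\phi\frac{\int_0^{2\pi}\kappa\,|\phi'|^2\,d\theta}{\min_{t\in\mathbb R}\int_0^{2\pi}\kappa\,|\phi-t|^2\,d\theta},$$

where $\phi$ ranges over nonconstant periodic $H^1$ functions. It is the smallest positive exponent of a local solution of the form $r^{\alpha_\sigma}\phi(\theta)$; cf. [7]. Put $\alpha=\min\{1,\min_\sigma\alpha_\sigma\}$.

The following *angular profile* is used twice. Let $\sigma$ be a junction with $\tau_\sigma>1$, and let $b$ be the value of $b_{ij}$ for a pair attaining $\tau_\sigma$. The cells with $\kappa>b$ form maximal arcs, and the two cells of that pair lie in different arcs. Relabel so that:

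- $\Omega_j$ has the largest coefficient at $\sigma$, and $\mathcal C$ is its arc;
- $\Omega_i$ has the largest coefficient outside $\mathcal C$.

Then $\kappa_j\ge\kappa_i\ge\tau_\sigma b$. The two cells flanking $\mathcal C$ are distinct and have $\kappa\le b$. Let $\chi(\theta)$ be the continuous function that is $0$ on $\mathcal C$, linear on the two flanking cells, and $1$ on the remaining cells, including $\Omega_i$. Note that

$$\kappa=\kappa_j\text{ on all of }\mathcal C\quad\text{if }\kappa\text{ takes two values or there are four cells at }\sigma.\tag{2.1}$$

**Lemma 2.1.** *The numbers $\alpha$ and $\tau^{-1/2}$ are comparable, with constants depending only on the partition.*

*Proof.* Fix a junction and let $t$ be a value of $\phi$ on a cell $\Omega_j$ of largest coefficient. Integration along a best chain gives, on any cell $\Omega_i$,
$$\kappa_i|\phi-t|^2\le2\pi\frac{\kappa_i}{b_{ij}}\int\kappa|\phi'|^2\le2\pi\tau_\sigma\int\kappa|\phi'|^2 .$$
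Hence $\alpha_\sigma^2\ge(4\pi^2\tau_\sigma)^{-1}$. If $\tau_\sigma>1$, the choice $\phi=\chi$ gives $\alpha_\sigma^2\le Cb/\kappa_i\le C/\tau_\sigma$. If $\tau=1$, use $\alpha\le1$. ∎

### 2.2. Mesh and agglomeration

Consider a conforming, shape-regular, quasi-uniform mesh of simplices or parallelepipeds with maximal diameter $h$. Let $U\subset H_0^1(\Omega)$ be the Lagrange space of order $p$, with nodal basis $\{\varphi_x\}$ and stiffness matrix $A$. Functions are identified with their nodal vectors.

The elements are grouped into *agglomerates* $T$. Each consists of at most $n$ elements, is connected through element faces, and lies in one cell, whose coefficient is written $\kappa_T$. A *Face* $F$ is the union of the element faces shared by two agglomerates. As in the experiments of [5], the agglomerates shrink with the mesh.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the partition, the mesh regularity and quasi-uniformity, $p$, and $n$. **They do not depend on $h$, on the values $\kappa_i$, or on the parameters $m,R,\beta,\nu$ below.** Throughout, $h\le h_0$ for a sufficiently small constant $h_0$ of this kind.

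### 2.3. Nonconforming spaces

Given a linear map $Q_F$ on the nodal vectors of each Face, let

$$\tilde E=\{\,v=(v_T):\ v_T\in U|_T,\ \ Q_F[v]_F=0\text{ for all }F\,\}\supset U,$$

where $[v]_F$ is the jump. In [5], $Q_F$ is the projection onto a space $V_F$ containing the constants, orthogonal with respect to the nodal weights $A_{xx}$. The following property holds in that case and is always assumed.

**(A)** For every $v\in\tilde E$ and every Face, $\min_F[v]_F\le0\le\max_F[v]_F$.

Gradients are taken agglomerate by agglomerate. By (A), $\|v\|=a(v,v)^{1/2}$ is a norm on $\tilde E$. The unweighted $H^1$ seminorm on a set $X$ is $|v|_{1,X}$, and $T^*$ is the union of the agglomerates touching $T$.

An *averaging operator* $\tilde E\to U$ assigns to each node $x$ a fixed convex combination of the values $v_T(x)$, $T\ni x$. Equal weights give the operator $\Pi_0$ of [5]. Weights proportional to $\kappa_T$ give $\Pi_\kappa$.

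**Lemma 2.2.** *Let $v\in\tilde E$, and let $X\subset\overline\Omega$ be convex, with nonempty interior and diameter $\lesssim h$. Let $X'$ be the union of the agglomerates overlapping $X$ in positive measure. Any two values of $v$ on these agglomerates differ by at most $Ch^{1-d/2}|v|_{1,X'}$. Moreover, every averaging operator $\Pi$ satisfies*

$$|\Pi v|_{1,T}^2+h^{d-2}\|\Pi v-v_T\|_{L^\infty(T)}^2\lesssim|v|_{1,T^*}^2 .\tag{2.2}$$

*Proof.* By scaling, the range of $v_T$ is an interval of length $\lesssim h^{1-d/2}|v|_{1,T}$. By (A), the intervals of two agglomerates sharing a Face intersect. There are boundedly many agglomerates in $X'$, and generic segments in $X$ connect them through Faces. This proves the first claim. Applying it to a small ball about each node of $T$ in $\Omega$, and using an inverse inequality, gives (2.2). ∎

Lower bounds need a further condition, since the constraints could otherwise force $\tilde E=U$. Let $T$ be an agglomerate not touching $\partial\Omega$. A Face $F$ of $T$ is *$\beta$-correctable in $T$* if, for each nodal vector $g$ on $F$, there is $z\in U|_T$ with

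$$Q_Fz=Q_Fg,\qquad Q_{F'}z=0\text{ on the other Faces }F'\text{ of }T,\qquad\max|z|\le\beta\max|g|,$$

the maxima being over nodes. Let $F^\circ$ be the set of nodes of $F$ that belong to only two agglomerates. Condition **(B)** means that one of the following holds for the agglomerates not touching $\partial\Omega$.

**(B1)** Every Face between two different cells is $\beta$-correctable in its agglomerates, for some $\beta\ge1$.

**(B2)** The maps $Q_F$ are those of [5], and $\max_F|q|\le C\max_{F^\circ}|q|$ for $q\in V_F$, with a fixed $C$ on which other constants may depend. In addition, $\kappa$ takes two values or every junction has at most four cells. In this case set $\beta=1$.

Condition (B1) quantifies the requirement in [5, Section 3] that the local problems not be over-constrained. It holds with bounded $\beta$ for Crouzeix–Raviart constraints. Condition (B2) covers the piecewise constant spaces of [5] for any coefficient on a Cartesian partition, provided each $F^\circ$ is nonempty.

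**Lemma 2.3.** *Assume (B2). Suppose that one of the two agglomerates sharing $F$ has the largest coefficient among those containing a node of $F$. Then $F$ is $C$-correctable.*

*Proof.* The weights $A_{xx}\asymp h^{d-2}\max_{T\ni x}\kappa_T$ are comparable on $F$. Hence the weighted sums $(\cdot,\cdot)_F$ and $(\cdot,\cdot)_{F^\circ}$ define equivalent norms on $V_F$. Let $q_0\in V_F$ solve $(q_0,q)_{F^\circ}=(g,q)_F$ for all $q\in V_F$. Taking $q=q_0$ shows that $\max|q_0|\lesssim\max|g|$. Set $z=q_0$ on $F^\circ$ and $z=0$ at all other nodes. ∎

## 3. Auxiliary space preconditioners

A *transfer operator* is a linear map $\Pi:\tilde E\to U$ that is the identity on $U$. Let $\tilde A$ be the matrix of $a$ on $\tilde E$. Let $N=M^{-1}$ be the action of a smoother, with $N=0$ allowed, and put $S=I-N^TA$. The multiplicative preconditioner of [5], with a general transfer operator, is

$$B^{-1}=N+N^T-N^TAN+S\,\Pi\tilde A^{-1}\Pi^TS^T .\tag{3.1}$$

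The smoother is called *convergent* if $\|S\|\le1$ in the energy norm. The eigenvalues of $B^{-1}A$ are $\lambda_1\ge\lambda_2\ge\cdots$, with the convention $\lambda_m=1$ for $m>\dim U$. Let $W$ be the $a$-orthogonal complement of $U$ in $\tilde E$.

**Lemma 3.1.** *(i) All eigenvalues are at least $1$. They equal $1$ for $m>\dim W$, and otherwise*

$$\lambda_m=\max_{Z\subset W,\ \dim Z=m}\ \min_{0\ne v\in Z}\frac{\|v-S\Pi v\|^2}{\|v\|^2}.\tag{3.2}$$

*(ii) Let the smoother be convergent and $\Lambda\ge1$. If $\|v-\Pi v\|^2\le\Lambda\|v\|^2$ on a subspace of $\tilde E$ of codimension less than $m$, then $\lambda_m\le\Lambda$.*

*(iii) One has $\operatorname{cond}(B^{-1}A)\asymp\lambda_1$ if $\dim\tilde E<2\dim U$, and also if $\Pi$ is an averaging operator and the smoother is convergent.*

*Proof.* The first three terms of (3.1) sum to $A^{-1}-SA^{-1}S^T$. Splitting $\tilde A^{-1}$ along $U\oplus W$ therefore gives
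$$B^{-1}A=I+\Theta\Theta^*,\qquad\Theta=S\Pi|_W,$$
with the adjoint taken in the energy inner products. For $v\in W$ one has $\|v-\Theta v\|^2=\|v\|^2+\|\Theta v\|^2$, and this is at most $\|v-\Pi v\|^2$ if $\|S\|\le1$. The min–max principle gives (i) and (ii). If $\dim W<\dim U$, then $1$ is an eigenvalue.

For the last case, multiplication by $S$ does not increase singular values, so it suffices to show $\lambda_{\min}\lesssim1$ for $N=0$. Take two nodes $x,y$ of an agglomerate with $T^*$ in the interior of $\Omega_1$, and let $f^Tu=u(x)-u(y)$. By (2.2),
$$f^TB^{-1}f=\sup_v\frac{(f^T\Pi v)^2}{\|v\|^2}\lesssim\frac{h^{2-d}}{\kappa_1}\lesssim\frac1{\|\varphi_x\|^2}\le f^TA^{-1}f .\qquad∎$$

The pair $(\Pi,N)$ has *range* $R\ge1$ if:

- $v-\Pi v$ vanishes at distance greater than $Rh$ from the nodes where $v$ is multivalued;
- $N_{xy}=0$ whenever $|x-y|>Rh$.

Averaging combined with $s\ge1$ Jacobi-type steps has range $s$. Standard BDDC, where $N$ solves in the agglomerate interiors, has bounded range.

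**Lemma 3.2.** *Let $(\Pi,N)$ have range $R$. Given $v_0\in\tilde E$, let $v$ be its orthogonal projection onto $W$ and put $e=v-S\Pi v$. Then $e-v_0\in U$, and $e$ vanishes at distance greater than $4Rh$ from the nodes where $v_0$ is multivalued.*

*Proof.* Both $v-v_0$ and $e-v$ lie in $U$. In particular, $v$ and $v_0$ are multivalued at the same nodes, and $g=v-\Pi v$ is supported within $Rh$ of these. Since $v\perp U$,
$$(A\Pi v)_x=a(\Pi v,\varphi_x)=-a(g,\varphi_x).$$
So $A\Pi v$ vanishes at nodes beyond distance $(R+1)h$, and $e=g+N^TA\Pi v$ vanishes beyond distance $(2R+2)h$. ∎

*Remark 3.3.* For a convergent smoother, $0\le N+N^T-N^TAN\le A^{-1}$. Hence the eigenvalues of the additive preconditioner of [5] exceed those for $N=0$ by at most $1$, and all bounds for $N=0$ apply to it.

## 4. Analysis

Only (A) is used in this section. For a junction or corner $\sigma$ and a function $g$ on its nodes, write $|g|_\sigma^2=h^{d-2}\sum_{x\in\sigma}g(x)^2$. For two cells at $\sigma$, define

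$$\Delta^\sigma_{ij}(v)=\kappa_{ij}\,h^{d-2}\sum_{x\in\sigma}\ \max_{x\in T\subset\Omega_i,\ x\in T'\subset\Omega_j}|v_T(x)-v_{T'}(x)|^2 .$$

Adding an element of $U$ to $v$ does not change this quantity.

**Lemma 4.1.** *For $v\in\tilde E$,*
$$\|v-\Pi_\kappa v\|^2\lesssim\|v\|^2+\sum_{\sigma}\sum_{i\ne j}\Delta_{ij}^\sigma(v).$$
*The sum can be omitted if the energy on the left is taken only over elements with no node on a junction or corner.*

*Proof.* By Jensen's inequality,
$$\kappa_T|v_T(x)-(\Pi_\kappa v)(x)|^2\le\sum_{T'\ni x}\min(\kappa_T,\kappa_{T'})\,|v_T(x)-v_{T'}(x)|^2 .$$
Multiply by $h^{d-2}$ and sum. If $T,T'$ lie in one cell, apply Lemma 2.2 to the intersection of that cell with a small ball about $x$. If they lie in different cells and $x$ is on a stratum of codimension one, apply it to the ball itself. In both cases $\kappa\ge\min(\kappa_T,\kappa_{T'})$ on $X'$, so these terms contribute $\lesssim\|v\|^2$. The remaining terms are bounded by the $\Delta_{ij}^\sigma(v)$. ∎

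The next lemma provides both the upper and the lower bounds.

**Lemma 4.2.** *The following hold for $v\in\tilde E$.*

*(i) At a junction, $\Delta_{ij}^\sigma(v)\lesssim\big(\sqrt\tau+\tau/\log(1/h)\big)\|v\|^2$. At a corner, $\Delta_{ij}^\sigma(v)\lesssim(1+\rho h)\|v\|^2$.*

*(ii) Let $d=3$. For each $m\ge m_0$, with $m_0$ a constant, there is a subspace of codimension less than $m$ on which $\Delta_{ij}^\sigma(v)\lesssim\log\big(2+\frac1{mh}\big)\|v\|^2$ at all junctions and $\Delta_{ij}^\sigma(v)\lesssim\|v\|^2$ at all corners.*

*(iii) Let $v$ vanish at distance greater than $\delta$ from $\sigma$, where $h\le\delta\le c_0$ and $c_0$ is a small constant. Then $\Delta_{ij}^\sigma(v)\lesssim\log(2\delta/h)\|v\|^2$ at a junction, and $\Delta_{ij}^\sigma(v)\lesssim\|v\|^2$ at a corner.*

*Proof.* **Local means.** Fix a closed ball $O_i$ in the interior of each cell. The Minkowski mean $G_i=\frac12(O_i+\Omega_i)$ is a compact convex neighborhood of $O_i$ in the interior of $\Omega_i$. For cells sharing a facet, fix a connected Lipschitz domain $G_{ij}\supset O_i\cup O_j$ whose closure lies in the interior of $\Omega_i\cup\Omega_j$. Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhoods of these sets stay in the same interiors.

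Fix $\sigma$, and let $Y$ be the union of those neighborhoods that involve only cells at $\sigma$. The affine hull of $\sigma$ meets each such cell only in $\overline\sigma$, and $\overline\sigma$ lies on the boundary of $\Omega_i\cup\Omega_j$ for adjacent cells at $\sigma$. Hence $Y$ has positive distance from this affine hull.

For $x\in\sigma$, let $\Phi_{x,\ell}(y)=x+2^{-\ell}(y-x)$. By convexity, this maps each cell at $\sigma$ into itself. With $u=\Pi_0v$, define

$$u_{i,\ell}(x)=\text{the mean of }u\text{ over }\Phi_{x,\ell}(O_i),\qquad\eta_\ell(x)^2=2^{\ell(d-2)}\int_{\Phi_{x,\ell}(Y)}\kappa|\nabla v|^2 .$$

Let $L\asymp\log(1/h)$ be the largest integer with $2^{-L}\ge C_0h$. Choose $C_0$ so large that, for $0\le\ell\le L$, every patch $T^*$ has diameter at most $\varepsilon2^{-\ell}$. Then (2.2) bounds the seminorm of $u$ on the image of $G_i$ or $G_{ij}$ by that of $v$ on the image of its $\varepsilon$-neighborhood. The scaled Poincaré inequality gives

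$$\sqrt{\kappa_i}\,|u_{i,\ell+1}(x)-u_{i,\ell}(x)|\lesssim\eta_\ell(x),\tag{4.1}$$

$$\sqrt{\kappa_i}\,|u_{i,\ell}(x')-u_{i,\ell}(x)|\lesssim\eta_\ell(x)\quad\text{for }x'\in\sigma,\ |x'-x|\le c2^{-\ell},\tag{4.2}$$

$$\sqrt{b_{ij}}\,|u_{i,\ell}(x)-u_{j,\ell}(x)|\lesssim\eta_\ell(x).\tag{4.3}$$

Indeed, in (4.1) and (4.2) both balls lie in $\Phi_{x,\ell}(G_i)$ if $c$ is small. For (4.3), use the domains $G_{i'j'}$ of consecutive cells in a best chain.

**Summation over nodes.** The set $\Phi_{x,\ell}(Y)$ lies within $C2^{-\ell}$ of $x$ and at distance $\asymp2^{-\ell}$ from the affine hull of $\sigma$. At a junction, a given point therefore belongs to these sets for boundedly many $\ell$, and for each such $\ell$ for $\lesssim(2^{-\ell}/h)^{d-2}$ nodes $x$. A corner has a single node. Consequently,

$$\sum_{\ell=0}^L|\eta_\ell|_\sigma^2\lesssim\|v\|^2\ \text{ at a junction},\qquad|\eta_\ell|_\sigma^2\le2^\ell h\,\|v\|^2\ \text{ at a corner}.\tag{4.4}$$

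**Telescoping.** Let $x\in\sigma$ be a node of $T\subset\Omega_i$. Apply Lemma 2.2 to the part of $\Omega_i$ within $Ch$ of $x$, and (2.2) to the agglomerates meeting $\Phi_{x,L}(O_i)$. This yields
$$\kappa_ih^{d-2}|v_T(x)-u_{i,L}(x)|^2\lesssim\int_{\Omega_i\cap\{|y-x|\le C'h\}}\kappa|\nabla v|^2 .$$
The right sides sum over $x$ to $\lesssim\|v\|^2$. With (4.1) and the triangle inequality, for $0\le\ell\le L$,
$$\Delta_{ij}^\sigma(v)^{1/2}\lesssim\|v\|+\sum_{k=\ell}^{L-1}|\eta_k|_\sigma+\sqrt{\kappa_{ij}}\,|u_{i,\ell}-u_{j,\ell}|_\sigma .$$
Now use (4.4), with the Cauchy–Schwarz inequality at a junction and a geometric series at a corner:

$$\Delta_{ij}^\sigma(v)\lesssim\gamma_\ell\|v\|^2+\kappa_{ij}|u_{i,\ell}-u_{j,\ell}|_\sigma^2,\qquad\gamma_\ell=\begin{cases}L-\ell+1&\text{at a junction},\\1&\text{at a corner}.\end{cases}\tag{4.5}$$

**Part (i).** By (4.3), the last term in (4.5) is $\lesssim\tau_\sigma|\eta_\ell|_\sigma^2$. At a corner, take $\ell=0$. At a junction, let $1\le J\le L$. By (4.4), some $\ell\in\{L-J+1,\dots,L\}$ has $|\eta_\ell|_\sigma^2\lesssim\|v\|^2/J$. Thus
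$$\Delta_{ij}^\sigma(v)\lesssim(J+\tau/J)\|v\|^2 .$$
Take $J=\min\{L,\lceil\sqrt\tau\,\rceil\}$.

**Part (ii).** Require $u_{i,\ell}(x')=0$ for every junction, every cell at it, and every $x'$ in a $c2^{-\ell}$-net of it. Require also that $u$ have zero mean on each $O_i$. These are at most $C_12^\ell$ linear conditions on $v$.

At a junction, (4.2) and (4.4) bound the last term of (4.5) by $C\|v\|^2$. At a corner, use (4.5) at level $0$, where that term vanishes. For $m>C_1$, choose the largest $\ell\le L$ with $C_12^\ell<m$. Then $L-\ell+1\lesssim\log(2+\frac1{mh})$.

**Part (iii).** The function $u$ vanishes beyond distance $2\delta$ from $\sigma$, while $\Phi_{x,\ell}(O_i)$ has distance at least $c'2^{-\ell}$ from it. Choose the largest $\ell\le L$ with $c'2^{-\ell}>2\delta$; it is nonnegative if $c_0$ is small. The last term of (4.5) vanishes, and $L-\ell+1\lesssim\log(2\delta/h)$. ∎

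**Theorem 4.3** (upper bounds). *Let $\Pi=\Pi_\kappa$ and let the smoother be convergent. Then*

$$\lambda_1\lesssim\sqrt\tau+\frac\tau{\log(1/h)}+\rho h .\tag{4.6}$$

*There is a constant $m_0$ such that, for $m\ge m_0$,*

$$\lambda_m\lesssim1\quad(d=2),\qquad\lambda_m\lesssim\min\Big\{\sqrt\tau,\ \log\Big(2+\frac1{mh}\Big)\Big\}\quad(d=3).$$

*Proof.* Lemmas 3.1(ii), 4.1, and 4.2(i) give (4.6). For $d=2$, boundedly many linear conditions make $v$ single-valued at all junctions, and then every $\Delta_{ij}^\sigma(v)$ vanishes.

For $d=3$, work on the subspace of Lemma 4.2(ii), which gives the logarithmic bound. If that logarithm exceeds $\sqrt\tau$, then $\log(1/h)\gtrsim\sqrt\tau$. In this case Lemma 4.2(i) bounds the junction terms by $C\sqrt\tau\|v\|^2$, while the corner terms remain $\lesssim\|v\|^2$. ∎

## 5. Lower bounds

The transfer operator and the smoother may now depend on $\kappa$ in any way. Only their range is restricted.

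**Theorem 5.1** (lower bound). *Assume (B), and let $(\Pi,N)$ have range $R$. For $m=1$ if $d=2$, and for every $m\ge1$ if $d=3$,*

$$\lambda_m\gtrsim\frac1{\log(1+R)}\min\Big\{\sqrt\tau,\ \frac\tau{\beta^2},\ \log\Big(2+\frac1{mh}\Big)\Big\}.$$

*Proof.* Since $\lambda_m\ge1$, it can be assumed that $\tau>1$, $R\le h^{-1/2}$, and $mh\le c_1/2$ for a small constant $c_1$. Put
$$J=\Big\lfloor\min\Big\{\sqrt\tau,\ \log_2\frac{c_1}{mh}\Big\}\Big\rfloor\ge1,\qquad t=2^Jh\le\frac{c_1}m .$$
Choose a junction with $\tau_\sigma=\tau$, and take $\mathcal C,i,j,b,\chi$ from Section 2.1. Let $r$ be the distance to the affine hull of $\sigma$. The construction takes place in a fixed ball about a point of $\sigma$, which lies in $\Omega$ and in which the cells are wedges.

**One test function.** Let $\omega\subset\sigma$ be a segment of length $t$ if $d=3$, and let $\omega=\sigma$ if $d=2$. Define
$$\psi=\max\Big\{0,\ 1-\frac1J\log_2^+\frac{\operatorname{dist}(\cdot,\omega)}h\Big\},\qquad\text{so that}\quad|\nabla\psi|\lesssim\frac1{J(r+h)} .$$
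Let $w$ be the broken finite element function with value $\psi\chi$ at the nodes off $\sigma$. At a node $x\in\sigma$, give $w_T$ the value $0$ if $T$ lies in $\mathcal C$, and the value $\psi(x)$ otherwise. There are three kinds of cells.

- On $\mathcal C$, $w=0$.
- On the two flanking cells, $\kappa\le b$ and $|\nabla w|\lesssim1/(r+h)$. Within $2h$ of $\sigma$ this holds because the nodal values lie in $[0,1]$. Elsewhere it follows from $|\nabla(\psi\chi)|\lesssim1/r$.
- On the other cells, $\kappa\le\kappa_i$ and $w$ interpolates $\psi$, so $|\nabla w|\lesssim1/(J(r+h))$.

The integral of $(r+h)^{-2}$ over the support of $w$ is $\lesssim t^{d-2}J$. Hence $\|w\|^2\lesssim t^{d-2}(\kappa_i/J+bJ)$.

The only Faces on which $w$ jumps separate $\mathcal C$ from a flanking cell and contain a node of $\sigma$. There are $\lesssim(t/h)^{d-2}$ of them, and the nodal jumps are at most $1$. Each is $C\beta$-correctable, either by (B1) or by (2.1) and Lemma 2.3. Subtract the corrections on the side of the flanking cells. Each has energy $\lesssim b\beta^2h^{d-2}$, and each agglomerate receives boundedly many. The result $v_0$ lies in $\tilde E$. Since $b\le\kappa_i/\tau$ and $J^2\le\tau$,

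$$\|v_0\|^2\lesssim\kappa_it^{d-2}\Big(\frac1J+\frac{\beta^2}\tau\Big).\tag{5.1}$$

The function $v_0$ is supported within $Ct$ of $\omega$ and is multivalued only within $Ch$ of $\sigma$. At each of the $\gtrsim(t/h)^{d-2}$ nodes of $\omega$, it equals $1$ in $\Omega_i$ and $0$ in $\Omega_j$.

**The Rayleigh quotient.** For $d=3$ and $c_1$ small, there is room for $m$ such functions with disjoint supports. Let $v_\xi$ be their linear combination with coefficients $\xi\in\mathbb R^m$, where $m=1$ if $d=2$. Then $\|v_\xi\|^2$ is bounded by $|\xi|^2$ times the right side of (5.1), and
$$\Delta_{ij}^\sigma(v_\xi)\gtrsim\kappa_it^{d-2}|\xi|^2 .$$
In particular, the projections $v$ of the $v_\xi$ onto $W$ form a space of dimension $m$.

By Lemma 3.2, $e=v-S\Pi v$ has the same jumps as $v_\xi$ and vanishes beyond distance $\delta=CRh\le C\sqrt h$ from $\sigma$. Lemma 4.2(iii) applied to $e$ gives
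$$\kappa_it^{d-2}|\xi|^2\lesssim\Delta_{ij}^\sigma(e)\lesssim\log(1+R)\,\|e\|^2 .$$
As $\|v\|\le\|v_\xi\|$, it follows that
$$\frac{\|e\|^2}{\|v\|^2}\gtrsim\frac{\min\{J,\ \tau/\beta^2\}}{\log(1+R)} .$$
The claim follows from (3.2). ∎

Lemmas 2.1 and 3.1(iii), together with Theorems 4.3 and 5.1, now give the exact orders.

**Corollary 5.2** (sharp bounds). *Assume (B) with $\beta\lesssim1$. Let $\Pi=\Pi_\kappa$, and let the smoother be convergent and of range $R\lesssim1$. If $\log(1/h)\ge\sqrt\tau$ and $\rho h\le1$, then*

$$\operatorname{cond}(B^{-1}A)\asymp\sqrt\tau\asymp\frac1\alpha .$$

*If $d=3$, then for every $h\le h_0$ and every $m\ge m_0$,*

$$\lambda_m\asymp\min\Big\{\frac1\alpha,\ \log\Big(2+\frac1{mh}\Big)\Big\}.$$

*Remark 5.3.* Theorem 5.1 also limits possible repairs. At bounded range, a bound on $\lambda_1$ independent of $h$ and $\kappa$ forces $\beta^2\gtrsim\tau$ in (B1) on fine meshes. That is, the constraints must be nearly dependent, as happens when neighboring Faces enforce a common vertex or edge constraint.

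Alternatively, suppose that $m-1$ further linear constraints, local or not, are imposed on $\tilde E$ and are satisfied by $U$. Then $W$ is replaced by a subspace of codimension less than $m$, so the new largest eigenvalue is at least $\lambda_m$. In 3D, any $o(1/h)$ such constraints therefore leave the limiting lower bound intact.

The last two terms of (4.6) are attained by a pair of touching inclusions.

**Proposition 5.4.** *Let $\Omega_i\cap\Omega_j=\overline\sigma$, where $\sigma$ is a junction or corner and $\Omega_i$ does not touch $\partial\Omega$. Let $\kappa=\Gamma\ge1$ on these two cells and $\kappa=1$ elsewhere. For the methods of Corollary 5.2 and every $h\le h_0$,*

$$\operatorname{cond}(B^{-1}A)\asymp\begin{cases}\sqrt\Gamma+\Gamma/\log(1/h)&\text{if }\sigma\text{ is a junction},\\[2pt]1+\Gamma h&\text{if }\sigma\text{ is a corner}.\end{cases}$$

*Proof.* In the first case $\tau=\Gamma\ge\rho$, and in the second $\tau=1$ and $\rho=\Gamma$. So (4.6) gives the upper bounds.

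Let $d_i,d_j,d_\sigma$ be the distances to $\Omega_i,\Omega_j,\overline\sigma$. Since the cells are polytopes, $d_i+d_j\gtrsim d_\sigma$. Fix a Lipschitz cutoff $\zeta$ that equals $1$ near $\Omega_i$ and $0$ on $\partial\Omega$. The function $\zeta d_j/(d_i+d_j)$ is bounded and has gradient $\lesssim1/d_\sigma$. Interpolate it at the nodes off $\overline\sigma$. On $\overline\sigma$, use the value $0$ in $\Omega_j$ and $1$ in all other cells.

Jumps occur only on Faces in $\partial\Omega_j$ that touch $\overline\sigma$. Correct them outside $\Omega_j$, using (B1) or Lemma 2.3. These corrections lie where $\kappa=1$, because the two inclusions share no facet. The resulting $v_0\in\tilde E$ is $1$ on $\Omega_i$ and $0$ on $\Omega_j$, and
$$\|v_0\|^2\lesssim1+\int_\Omega(d_\sigma+h)^{-2}.$$
At a junction this is $\lesssim\log(1/h)$, while $\Delta_{ij}^\sigma(v_0)\gtrsim\Gamma$. At a corner it is $\lesssim1$, while $\Delta_{ij}^\sigma(v_0)=\Gamma h$.

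Lemmas 3.2 and 4.2(iii) and formula (3.2) give $\lambda_1\gtrsim\Gamma/\log(1/h)$ and $\lambda_1\gtrsim\Gamma h$, respectively. In the junction case, the term $\sqrt\Gamma$ dominates only if $\log(1/h)\ge\sqrt\Gamma$, and then Theorem 5.1 supplies it. ∎

## 6. Polynomial smoothing

The smoother of [5] has $S=p_\nu(\mu D^{-1}A)$. Here $D$ is taken to be the diagonal of $A$, the scalar $\mu\asymp1$ satisfies $\mu A\le D$, and

$$p_\nu(t)=\big(1-T_{2\nu+1}^2(\sqrt t)\big)\,\frac{(-1)^\nu}{2\nu+1}\,\frac{T_{2\nu+1}(\sqrt t)}{\sqrt t},$$

with $T_k$ the Chebyshev polynomial. Its range is at most $3\nu+1$. On $[0,1]$ one has $|p_\nu|\le1$ and $t\,p_\nu(t)^2\le(2\nu+1)^{-2}$. Therefore

$$\|S\|\le1,\qquad\|Sw\|^2\lesssim\nu^{-2}\,w^TDw\lesssim(\nu h)^{-2}\int_\Omega\kappa w^2\quad\text{for }w\in U.\tag{6.1}$$

Under (B) with $\beta\lesssim1$, Theorem 5.1 and Lemma 3.1(iii) give
$$\liminf_{h\to0}\operatorname{cond}(B^{-1}A)\gtrsim\frac1{\alpha\log(1+\nu)}$$
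for every averaging operator, in both dimensions. A condition number bounded independently of $h$ and $\kappa$ thus requires $1+\nu\ge e^{c/\alpha}$. In the plane, this dependence on $\nu$ is exact.

**Theorem 6.1** (sharpness in the degree). *Let $d=2$, $\Pi=\Pi_\kappa$, $1\le\nu\le1/h$, and $\Lambda=\sqrt\tau+\tau/\log(1/h)$. With the smoother above,*
$$\lambda_1\lesssim1+\frac\Lambda{\log(1+\nu)} .$$
*If also (B) holds with $\beta\lesssim1$ and $\log(1/h)\ge\sqrt\tau$, then*
$$\operatorname{cond}(B^{-1}A)\asymp1+\frac1{\alpha\log(1+\nu)} .$$

*Proof.* Only the first claim remains to be shown. Let $v\in W$ with $\|v\|=1$, and put $u=\Pi_\kappa v$. By Lemmas 4.1 and 4.2(i), $\|u\|^2\lesssim\Lambda$, and the energy of $u$ on the elements containing no junction is $\lesssim1$.

Put $r_0=2h$, $r_1=r_0\sqrt{1+\nu}$, and $J=\log(r_1/r_0)\asymp\log(1+\nu)$. Since $r_1\lesssim\sqrt h$, the discs of radius $r_1+h$ about the junctions are disjoint and are cut into wedges by the cells. In polar coordinates about a junction $z$, let
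$$g=u-u(z),\qquad\psi=\min\{1,\ J^{-1}\log^+(r_1/r)\}.$$
Lemma 2.2, applied to $u$ in each wedge, gives $\kappa g^2\lesssim\Lambda$ for $r\le r_0$. For $r_0\le r\le r_1+h$, integration along rays and the Cauchy–Schwarz inequality give $\int\kappa|g(r,\theta)-g(r_0,\theta)|^2d\theta\lesssim\log(r/r_0)$. Hence

$$\int_0^{2\pi}\kappa\,g(r,\theta)^2\,d\theta\lesssim\Lambda+J\qquad\text{for }r\le r_1+h.\tag{6.2}$$

Let $w\in U$ be the sum over the junctions of the nodal interpolants $I_h(\psi g)$. On each element $K$ one has $\|I_h(\psi g)\|_{L^2(K)}\lesssim\|g\|_{L^2(K)}$. So (6.1) and (6.2) give
$$\|Sw\|^2\lesssim(\nu h)^{-2}r_1^2(\Lambda+J)\lesssim\frac{\Lambda+J}\nu\lesssim1+\frac\Lambda J .$$

Near $z$, the difference $u-w=u(z)+I_h((1-\psi)g)$ is constant on the elements containing $z$. On any other element, freezing $\psi$ at one point and using an inverse inequality gives
$$|u-w|_{1,K}\lesssim|u|_{1,K}+\|\nabla\psi\|_{L^\infty(K)}\|g\|_{L^2(K)} .$$
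Since $|\nabla\psi|\lesssim1/(J(r+h))$, estimate (6.2) yields
$$\|u-w\|^2\lesssim1+\frac{\Lambda+J}{J^2}\int_0^{r_1+h}\frac{r\,dr}{(r+h)^2}\lesssim1+\frac\Lambda J .$$
Finally, $\|Su\|\le\|u-w\|+\|Sw\|$, and $\lambda_1$ is the supremum of $1+\|Su\|^2$ by (3.2). ∎

## 7. Conclusions

For coefficients resolved by agglomerates of bounded size, and with weighted averaging, refinement remedies the coefficient dependence of the spectrum to an extent set by the geometry. Jumps across facets do no harm. The effect of an isolated vertex contact in 3D disappears once $h$ is below the reciprocal of the contrast. At cross points in 2D and edges in 3D, independent face constraints leave a condition number of order $1/\alpha$. For two touching inclusions with contrast $\Gamma$, reaching even this level requires $\log(1/h)\gtrsim\sqrt\Gamma$.

These statements concern eigenvalues. They are compatible with the decreasing iteration counts reported in [5] for a fixed smooth load, and no lower bound on iteration counts is claimed. No upper bound is claimed for arithmetic averaging. It remains open whether the factor $\log(1+R)$ is attained in 3D, and what replaces $1/\alpha$ when material interfaces cut through the agglomerates.
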